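# A convergence method for temporal-difference learning with general smooth features in deterministic control with strongly convex costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a mean-square convergence method for Reinforcement Learning with function approximation in deterministic continuous-time control. The unknown dynamics are affine in the control, the control cost is known and strongly convex, and the value function is Lipschitz and attains its exit values. The temporal-difference update is supplemented by a convex penalty, which acts only where the approximation is too steep or too concave.

States are drawn independently from a smooth positive density. We require an explicit inequality between this density, the discount rate and the penalty level. The inequality does not involve the features, and in finite horizon it can always be met by sampling late times more often.

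For every bounded convex class of $C^2$ functions, we bound the mean-square error after $N$ steps by an $H^1$ approximation error over the unpenalized members of the class, a sampling-time error and a statistical term. The statistical term is $O(p\ln N/N)$ for $p$ linear features and $O(\ln p/N)$ for a list of $p$ candidates. The same quantities bound the average loss of the greedy feedback. Neither ellipticity nor Bellman completeness is assumed.

On a torus, a convex residual rule covers the remaining positive discount rates with a slower bound. Counterexamples show that the penalty, the inequality and the strong convexity cannot be dropped from the main result.

## 1 Introduction

This paper proves a convergence theorem for Reinforcement Learning (RL) with general function approximators, for deterministic systems in continuous time and space.

Munos [Mun98] showed that an RL algorithm converges when its updates satisfy a "weak" contraction property, in the maximum norm, with respect to a convergent numerical scheme. That norm suits grids and, more generally, averagers [Gor95]. It does not suit general approximators fitted by least squares or by gradient steps, for which two difficulties appear. Temporal-difference (TD) learning can diverge off-policy [Bai95, TV97]. Minimizing the residual of the Hamilton-Jacobi-Bellman (HJB) equation can return a wrong function, because the equation has many almost-everywhere solutions [MBM99].

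Later guarantees rely on additional structure. The analysis of Q-learning in [MMR08] assumes a matrix inequality on the features. That of fitted value iteration in [MS08] needs a class which is nearly closed under the Bellman operator (*completeness*). It also needs bounded density ratios over all policies, and these are typically infinite for deterministic systems. In general Markov decision processes, coverage and realizability alone are not enough [FKSX22].

The closest result is due to Mou [Mou26], who obtains oracle inequalities for convex classes, without completeness, when the system is a *uniformly elliptic* diffusion. Ellipticity is also assumed in [YZYZ26]. These works allow a more general dependence on the control than we do, but they exclude deterministic systems.

We show that a strongly convex control cost can play the role of the noise. *The greedy feedback of a semiconvex function compresses volume at a bounded rate. When the discount or the sampling density offsets this rate, the HJB operator is an infinitesimal $L^2$ contraction on such functions.* Semiconvexity is a convex constraint, it can be imposed by a penalty at the sampled states alone, and it allows the kinks that value functions have. Under this condition, any online learner with small regret becomes a convergent RL algorithm, whatever its smooth features.

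The stability of semiconcave solutions goes back to Douglis and Kruzhkov (see [CS04]), and our integration by parts is a weighted $L^2$ form of the $L^1$ argument of Lin and Tadmor [LT01]. Guermond and Popov [GP08] use a one-sided curvature penalty in a nonconvex residual minimization for a known equation. Kunisch and Vásquez-Varas [KV23] study feedbacks built from smooth approximations of semiconcave value functions. Our contribution is the global convergence of the penalized TD rule, together with its finite-sample and feedback guarantees and their limits.

*Section 2* sets up the control problem and proves the contraction property. *Section 3* states and proves the general theorem, applies it to three algorithms, and examines its hypotheses. The feedback estimate is proved in *appendix A*, the results on the algorithms in *appendix B*, and the counterexamples in *appendix C*.

## 2 The Control Problem

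Let $O$ be a bounded open subset of $\mathbb R^{d_1}\times\mathbb T^{d_2}$, with $d=d_1+d_2$, whose boundary is $C^2$ or empty. Let $U\subset\mathbb R^m$ be compact and convex, with nonempty interior. The *state dynamics* and the *running reinforcement* are

$$\frac{dx}{dt}=f(x,u)=b(x)+B(x)u,\qquad r(x,u)=r_0(x)+q(x)\cdot u-c(u).$$

Let $\tau$ be the exit time from $\bar O$, let $R$ be the *boundary reinforcement*, and let $\lambda\ge0$ be the *discount rate* (the discount factor of [Mun98] is $\gamma=e^{-\lambda}$). For measurable controls, set

$$J(x;u(\cdot))=\int_0^\tau e^{-\lambda t}r(x(t),u(t))\,dt+e^{-\lambda\tau}R(x(\tau)),\qquad V(x)=\sup_{u(\cdot)}J(x;u(\cdot)).$$

**Hypotheses 1.**
- $b,B,r_0,q$ are $C^1$ near $\bar O$, and $R$ is continuous.
- $c$ is continuous on $U$, and $c(u)-\frac\sigma2|u|^2$ is convex for some $\sigma>0$.
- Either $\lambda>0$, or the exit times are uniformly bounded.

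We write $M_f,M_R,M_J$ for positive bounds on $|f|,|R|,|J|$. Hypotheses 1 cover quadratic control costs. They also cover finitely many actions with arbitrary $C^1$ dynamics and an entropy bonus, $u$ being then the vector of action probabilities.

**Hypothesis 2.** The components of $\partial O$ are divided into two sets $\Gamma_0$ and $\Gamma$, either of which may be empty. On $\Gamma_0$, every $f(x,u)$ points strictly inward. The value function $V$ is Lipschitz on $\bar O$ and equals $R$ on $\Gamma$.

### 2.1 The HJB Equation and the Greedy Feedback

Define

$$H(x,\xi)=\max_{u\in U}\,[r(x,u)+f(x,u)\cdot\xi],\qquad \mathcal HW=H(x,DW)-\lambda W.$$

**Theorem 1 : Hamilton-Jacobi-Bellman** (see [FS93])**.** *At every point of $O$ where $V$ is differentiable, $\mathcal HV=0$.*

The function $c^*(g)=\max_{u\in U}[g\cdot u-c(u)]$ is convex. Its gradient is the maximizer, and is $1/\sigma$-Lipschitz. For $W\in C^2(\bar O)$, the *greedy feedback* and its vector field are therefore Lipschitz:

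$$u_W=Dc^*(q+B^TDW),\qquad f_W(x)=f(x,u_W(x)).$$

This feedback uses $B$ and $q$ at the current state only. We write $J_W(x)$ for the reinforcement it collects from $x$. From the definition of $H$, for $Y,W\in C^2(\bar O)$,

$$f_W\cdot D(Y-W)\le H(x,DY)-H(x,DW)\le f_Y\cdot D(Y-W).\tag{1}$$

### 2.2 Approximation by Semiconvex Functions

Let $\mu$ be a positive $C^1$ probability density on $\bar O$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, and $\|\cdot\|_1$ to $L^1(\mu)$. Put $\operatorname{div}_\mu F=\mu^{-1}\operatorname{div}(\mu F)$ and

$$\operatorname{Loss}(W)=\int_O(V-J_W)\,d\mu .$$

Let $\nu$ be a probability on $\Gamma$, and let $\zeta$ be a number such that $\zeta\nu\ge2M_f\,\mu\,dS$, where $dS$ is the surface measure. Put $\langle v,w\rangle_\Gamma=\zeta\int vw\,d\nu$, with norm $\|\cdot\|_\Gamma$. All terms involving $\Gamma$ are zero when $\Gamma$ is empty.

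**The penalty.** Fix a subspace $E\subset\mathbb R^d$ containing the columns $B_i(x)$ of $B(x)$ for all $x$. One may always take $E=\mathbb R^d$. Let $D_EW$ be the orthogonal projection of $DW$ on $E$. For a level $\kappa>0$, define

$$S[W]=|D_EW|+\max_{v\in E,\ |v|\le1}\big(-v^TD^2W\,v\big),\qquad P[W]=(S[W]-\kappa)_+ .$$

Both are convex in $W$ at each point. We call $W$ **admissible** if $P[W]=0$ everywhere. This puts no upper bound on $D^2W$. Define the constants

$$h=\frac1\sigma\sup_x\max\Big\{\sum_i|B_i|^2,\ \sum_{i,j}|(DB_j)B_i|\Big\},$$

$$K=h\kappa+\sup_{x,u}\Big[-\operatorname{div}_\mu f(\cdot,u)+\frac1\sigma\sum_{i,j}|B_i\cdot Dq_j|\Big].$$

**Lemma 1 : Bounded compression.** *Under hypotheses 1, every $W\in C^2(\bar O)$ satisfies $\operatorname{div}_\mu f_W\ge-K-hP[W]$ almost everywhere.*

*Proof.* Suppose first that $c^*$ is smooth, and let $A=D^2c^*(q+B^TDW)$, so that $0\preceq A\preceq I/\sigma$. Then

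$$\operatorname{div}_\mu f_W=[\operatorname{div}_\mu f(\cdot,u)]_{u=u_W}+\sum_{i,j}A_{ij}\Big(B_i\cdot Dq_j+(DB_j)B_i\cdot DW\Big)+\operatorname{tr}(AB^TD^2W\,B).$$

We have $|A_{ij}|\le1/\sigma$ and $(DB_j)B_i\in E$. Let $s\ge 0$ be the maximum in the definition of $S[W]$. Then $B^TD^2W\,B\succeq-sB^TB$, so the trace is at least $-hs$. Hence

$$\operatorname{div}_\mu f_W\ge-(K-h\kappa)-hS[W]\ge-K-hP[W].$$

In general, mollify $c^*$. Its gradient stays in $U$, the bounds on $A$ are kept, and the vector fields converge uniformly. The inequality passes to the limit in distributions. It holds almost everywhere because $f_W$ is Lipschitz. ∎

**Hypothesis 3.** The constant $k=\lambda-K/2$ is positive.

**Theorem 2 : Mean-square contraction.** *Assume hypotheses 1 to 3. Let $Y,W\in C^2(\bar O)$, with $W$ admissible, and let $w=Y-W$. Then*

$$\langle\mathcal HY-\mathcal HW,w\rangle\le-k\|w\|^2+\frac h2\|w\|_\infty^2\|P[Y]\|_1+\frac14\|w\|_\Gamma^2.\tag{2}$$

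*Proof.* Use the upper bound in (1) where $w>0$, and the lower bound where $w<0$. This gives

$$w\,[H(x,DY)-H(x,DW)]\le f_Y\cdot D(w_+^2/2)+f_W\cdot D(w_-^2/2).$$

Integrate against $\mu$ and apply the divergence theorem. The flux through $\Gamma_0$ is nonpositive. The flux through $\Gamma$ is at most $\frac12M_f\int_\Gamma w^2\mu\,dS\le\frac14\|w\|_\Gamma^2$. By lemma 1, the interior term satisfies

$$-\frac12\int\big(w_+^2\operatorname{div}_\mu f_Y+w_-^2\operatorname{div}_\mu f_W\big)\,d\mu\le\frac K2\|w\|^2+\frac h2\int w_+^2P[Y]\,d\mu .$$

Subtracting $\lambda\|w\|^2$ gives (2). ∎

*Remark.* If there is no boundary and $Y$ is also admissible, the step $Y\mapsto Y+\delta\mathcal HY$ multiplies $\|Y-W\|^2$ by at most $1-2k\delta$, up to a term of order $\delta^2$. This is the mean-square counterpart of the weak contraction of [Mun98].

**When the hypotheses hold.** Suppose that some $\psi\in C^1(\bar O)$ satisfies $f\cdot D\psi\ge1$ for all $x,u$. Replacing $\mu$ by a multiple of $e^{\beta\psi}\mu$ lowers $K$ by at least $\beta$. Hypothesis 3 can then be met for every $\lambda$ and $\kappa$.

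We say that $V$ is *approximable at level $\kappa$* if it is a limit, uniformly and in $H^1(O)$, of $C^2$ functions $W$ with $\sup S[W]<\kappa$.

**Lemma 2 : Two standard cases.** *Assume hypotheses 1, with $b,B,r_0,q,R$ of class $C^2$.*

*(a) (Finite horizon.) Let $x=(t,y)\in O=(0,T)\times\mathbb T^{d-1}$, where the coordinate $t$ has velocity $1$, and let $E=\{0\}\times\mathbb R^{d-1}$. For every $T>0$ and $\lambda\ge0$, there exist $\kappa$ and $\beta$ such that, with $\mu\propto e^{\beta t}$, hypotheses 2 and 3 hold, $K<0$, and $V$ is approximable at level $\kappa$.*

*(b) (Torus.) Let $O=\mathbb T^d$ and $L=\sup\|D_xf\|$. If $\lambda>2L$, then hypothesis 2 holds and $V$ is approximable at some level $\kappa$. For given $\mu$ and all large enough $\lambda$, this level can be chosen so that hypothesis 3 holds too.*

*Proof.* For a fixed control, Gronwall's lemma bounds the first two derivatives of the state at time $t$, with respect to the initial state, by $e^{Lt}$ and $Cte^{2Lt}$. So the first two derivatives of $J(\cdot\,;u(\cdot))$, in $y$ for (a) and in $x$ for (b), have bounds $\kappa_1,\kappa_2$ independent of the control. In these variables the supremum $V$ is $\kappa_1$-Lipschitz and satisfies $D^2V\succeq-\kappa_2I$ in distributions.

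In case (a), the dynamic programming principle makes $V$ Lipschitz in $t$ too. Hypothesis 2 holds with $\Gamma=\{t=T\}$. We extend $V$ outside $[0,T]$ by its values at the endpoints.

In both cases the mollifications of $V$ converge uniformly and in $H^1$, and satisfy $S\le\kappa_1+\kappa_2$. Take $\kappa>\kappa_1+\kappa_2$. In (a), use $\psi=t$ and a large $\beta$. In (b), one level $\kappa$ serves for all $\lambda\ge2L+1$. ∎

## 3 Reinforcement Learning with Function Approximation

The learner knows $U$, $c$, $E$ and bounds on the constants that tune its updates. **The functions $b,B,r_0,q,R$ are unknown.** It works in a convex set $\mathcal F\subset C^2(\bar O)$ whose members satisfy, at every point,

$$|W|\le M,\qquad|DW|\le M,\qquad\|D^2W\|_{\rm op}\le M.\tag{3}$$

At step $n$ it holds a function $V_n\in\mathcal F$, determined by the past. It draws $x_n\sim\mu$ and $z_n\sim\nu$, independently of the past. It observes $R(z_n)$ and a *temporal difference* $\Delta_n$ such that

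$$|\Delta_n|\le M_\Delta,\qquad\mathbb E\,\Big|\mathbb E[\Delta_n\mid\text{past},x_n]-\mathcal HV_n(x_n)\Big|\le e_\Delta.\tag{4}$$

Section 3.2 builds $\Delta_n$ from one short trajectory.

The penalty enters through a linear form $\pi_n$. If $S[V_n](x_n)\le\kappa$, then $\pi_n=0$. Otherwise

$$\pi_n(w)=v'\cdot Dw(x_n)-v^TD^2w(x_n)\,v,$$

where $v,v'$ are chosen in the unit ball of $E$ so that $\pi_n(V_n)=S[V_n](x_n)$. Fix constants

$$\eta\ge1+4hM^2,\qquad G\ge3\max\{M_\Delta^2/k,\ \zeta(M+M_R)^2,\ 4M\eta\}.$$

The information given by step $n$ is the linear form

$$\ell_n(w)=-\Delta_n\,w(x_n)+\zeta\,[V_n(z_n)-R(z_n)]\,w(z_n)+\eta\,\pi_n(w).$$

After $N$ steps the learner returns $\bar V_N=\frac1N\sum_{n\le N}V_n$.

### 3.1 A General Convergence Theorem

We measure the approximation error of a function $W$ by

$$\mathcal A(W)=\Big(k+\frac{4\lambda^2}k\Big)\|W-V\|^2+\frac{4M_f^2}k\|DW-DV\|^2+4\|W-V\|_\Gamma^2 .$$

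**Theorem 3 : Convergence of penalized TD learning.** *Assume hypotheses 1 to 3, and conditions (3) and (4). Let $W\in\mathcal F$ be admissible. Suppose that, for some number $\rho_N\ge 0$, the updates satisfy almost surely the* **regret property**

$$\sum_{n\le N}\ell_n(V_n-W)\le\rho_N+\frac1{4G}\sum_{n\le N}\ell_n(V_n-W)^2.\tag{5}$$

*Put $\varepsilon=\mathcal A(W)+4\rho_N/N+8Me_\Delta$. Then*

$$\mathbb E\Big[\frac k2\|\bar V_N-V\|^2+\eta\|P[\bar V_N]\|_1\Big]\le\varepsilon.\tag{6}$$

*Moreover $\mathbb E\operatorname{Loss}(\bar V_N)\le C\varepsilon^{1/6}$, and $\mathbb E\operatorname{Loss}(\bar V_N)\le C\varepsilon^{1/3}$ if $K<\lambda$. The constant $C$ depends only on the control problem, $\mu$ and $\kappa$.*

*Remark.* Only the comparison function $W$ has to be admissible; the iterates need not be. Nothing is assumed about the image of $\mathcal F$ under $\mathcal H$. Property (5) concerns a sequence of linear forms and makes no reference to control.

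*Proof of theorem 3.* Let $w_n=V_n-W$. Since $S[W]\le\kappa$, the definition of $\pi_n$ and (3) give

$$0\le P[V_n](x_n)\le\pi_n(w_n)\le4M.\tag{7}$$

We compare the first two moments of $\ell_n(w_n)$ with

$$Q_n=\mathbb E\big[k\|w_n\|^2+\|w_n\|_\Gamma^2+\eta\,\pi_n(w_n)\big].$$

**The first moment.** By (4) and $|w_n|\le2M$,

$$\mathbb E\,\ell_n(w_n)\ge\mathbb E\big[-\langle\mathcal HV_n,w_n\rangle+\langle V_n-R,w_n\rangle_\Gamma+\eta\,\pi_n(w_n)\big]-2Me_\Delta .$$

Theorem 2 and Young's inequality give

$$-\langle\mathcal HV_n,w_n\rangle\ge\frac k2\|w_n\|^2-\frac{\|\mathcal HW\|^2}{2k}-2hM^2\|P[V_n]\|_1-\frac14\|w_n\|_\Gamma^2,$$

$$\langle V_n-R,w_n\rangle_\Gamma\ge\frac34\|w_n\|_\Gamma^2-\|W-R\|_\Gamma^2 .$$

By (7) and the choice of $\eta$, we have $2hM^2\,\mathbb E\|P[V_n]\|_1\le\frac\eta2\,\mathbb E\,\pi_n(w_n)$. Therefore

$$\mathbb E\,\ell_n(w_n)\ge\frac12Q_n-\varepsilon_0,\qquad\varepsilon_0=\frac{\|\mathcal HW\|^2}{2k}+\|W-R\|_\Gamma^2+2Me_\Delta.\tag{8}$$

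**The second moment.** By (7), $\pi_n(w_n)^2\le4M\pi_n(w_n)$. Squaring the three terms of $\ell_n$ separately,

$$\mathbb E\,\ell_n(w_n)^2\le3\,\mathbb E\big[M_\Delta^2\|w_n\|^2+\zeta(M+M_R)^2\|w_n\|_\Gamma^2+4M\eta^2\pi_n(w_n)\big]\le GQ_n.\tag{9}$$

**Conclusion.** Take expectations in (5) and insert (8) and (9). We obtain $\frac14\sum_nQ_n\le\rho_N+N\varepsilon_0$. By (7) and convexity,

$$\mathbb E\big[k\|\bar V_N-W\|^2+\eta\|P[\bar V_N]\|_1\big]\le4\rho_N/N+4\varepsilon_0 .$$

By theorem 1, $|\mathcal HW|\le M_f|DW-DV|+\lambda|W-V|$ almost everywhere. Also $R=V$ on $\Gamma$. Hence

$$4\varepsilon_0+k\|W-V\|^2\le\mathcal A(W)+8Me_\Delta.$$

Since $\frac12\|\bar V_N-V\|^2\le\|\bar V_N-W\|^2+\|W-V\|^2$, inequality (6) follows. The same bounds show that lemma 3 of appendix A applies with $\varepsilon'=C\varepsilon$, and this gives the estimates of the loss. ∎

### 3.2 Three Examples of Algorithms

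**Estimation of the temporal difference.** We use difference quotients, as in [Mun98]. Fix affinely independent controls $u^0,\dots,u^m\in U$ and a small time $\delta$. From $y_0=x_n$, apply them one after the other, each for a time $\delta$, and let $y_1,\dots,y_{m+1}$ be the states reached. Let $\tilde f$ and $\tilde r$ be the affine functions of $u$ such that

$$\tilde f(u^i)=\frac{y_{i+1}-y_i}\delta,\qquad\tilde r(u^i)=r(y_i,u^i)+c(u^i).$$

For $Y\in\mathcal F$, put

$$\Delta_n[Y]=\max_{u\in U}\big[\tilde r(u)-c(u)+\tilde f(u)\cdot DY(x_n)\big]-\lambda Y(x_n).\tag{10}$$

Take $\Delta_n=\Delta_n[V_n]$, or $\Delta_n=0$ if the trajectory leaves $\bar O$ before the end. No model is kept from one step to the next.

**The updating rules.** Let $\phi=(\phi^1,\dots,\phi^p)$ be $C^2$ features, and write

$$V_n=\theta_n\cdot\phi,\qquad g_n=(\ell_n(\phi^j))_{j\le p},\qquad G_1=M\,[M_\Delta+\zeta(M+M_R)+2\eta].$$

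In the first two rules, $\theta$ ranges over a closed convex subset $\Theta$ of the Euclidean unit ball, and $\theta\cdot\phi$ satisfies (3) whenever $|\theta|\le1$. Any finite list of $C^2$ features with a compact convex set of coefficients takes this form after rescaling. The starting point $\theta_1\in\Theta$ is arbitrary.

- **Gradient rule.** With $\alpha=2/(G_1\sqrt N)$, set $\theta_{n+1}=\Pi_\Theta(\theta_n-\alpha g_n)$. Explicitly,
$$\theta_{n+1}=\Pi_\Theta\Big(\theta_n+\alpha\big\{\Delta_n\phi(x_n)+\zeta[R(z_n)-V_n(z_n)]\phi(z_n)-\eta\,\pi_n(\phi)\big\}\Big).$$
This is the continuous-time TD rule with greedy controls (compare [Doy00]), with a boundary term and the penalty added.
- **Newton rule.** With $A_n=I+\frac1{2G}\sum_{i\le n}g_ig_i^T$, let $\theta_{n+1}$ be the projection of $\theta_n-A_n^{-1}g_n$ on $\Theta$ in the norm defined by $A_n$.
- **Multiplicative rule.** Here $\phi^1,\dots,\phi^p$ are arbitrary candidates, each satisfying (3), and $\mathcal F$ is their convex hull. With $\omega=1/(4\max\{G,G_1\})$, set $\theta_1^j=1/p$ and
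$$\theta_{n+1}^j=\theta_n^j\,[1+\omega\,\ell_n(V_n-\phi^j)].$$

**Theorem 4 : Convergence of the three algorithms.** *Assume hypotheses 1 to 3. The temporal difference (10) satisfies (4) with $M_\Delta=C(1+M)$ and $e_\Delta=C(1+M)\delta$, where $C$ does not depend on $\mathcal F$, $N$ or $\delta$. The three rules satisfy (5) as follows.*

| Rule | Comparison functions $W$ | $\rho_N$ |
|---|---|---|
| Gradient | $\theta\cdot\phi$, $\theta\in\Theta$ | $2G_1\sqrt N$ |
| Newton | $\theta\cdot\phi$, $\theta\in\Theta$ | $2+Gp\ln\big(1+NG_1^2/(2G)\big)$ |
| Multiplicative | $\phi^1,\dots,\phi^p$ | $4\max\{G,G_1\}\ln p$ |

*Consequently, with the infimum taken over the admissible comparison functions,*

$$\frac k2\,\mathbb E\|\bar V_N-V\|^2\le\inf_W\mathcal A(W)+\frac{4\rho_N}N+8CM(1+M)\delta,$$

*and the feedback estimates of theorem 3 hold.*

The proof is given in *appendix B*. The number of steps needed does not grow as $\delta\to0$, and no lower bound on the Gram matrix of the features is used.

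**Corollary : Finite horizon.** *Consider any problem of lemma 2(a), with the $\kappa$ and $\mu$ given there. Let $\phi^1,\phi^2,\dots$ be any features whose span is dense in $C^2(\bar O)$, and let $\epsilon>0$. Take the first $p$ features with coefficients in a centered ball, with $p$ and the radius large enough. Then there exist $N_0$ and $\delta_0$ such that, for all $N\ge N_0$ and $\delta\le\delta_0$, the gradient and Newton rules satisfy*

$$\mathbb E\|\bar V_N-V\|^2+\mathbb E\operatorname{Loss}(\bar V_N)\le\epsilon.$$

*Proof.* The condition $\sup S[W]<\kappa$ is open in $C^2(\bar O)$. By lemma 2, there are therefore admissible finite combinations of the features with $\mathcal A(W)$ arbitrarily small. Apply theorem 4, noting that $k$, the coefficients of $\mathcal A$ and the constant in the feedback estimate do not depend on the class. ∎

The exponents of $N$ do not depend on the dimension, but the constants may. In finite horizon, passing from $L^2(\mu)$ to the unweighted mean square costs a factor of at most $e^{\beta T}$.

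### 3.3 Small Discount Rates

On a torus, hypothesis 3 requires a large enough discount rate. When it fails we use another rule, a penalized form of the linear programming approach [dFV03]. With the features and the set $\Theta$ of the gradient rule, and a weight $\Lambda>0$, define

$$\Phi_n(Y)=Y(x_n)+\Lambda\,(\Delta_n[Y])_++P[Y](x_n).$$

The function $\theta\mapsto\Phi_n(\theta\cdot\phi)$ is convex. It is Lipschitz with constant $G_2=CM(1+\Lambda)$. The **residual rule** is the gradient rule with $g_n$ replaced by a subgradient of this function at $\theta_n$, and $G_1$ by $G_2$.

**Theorem 5 : Convergence for the remaining discount rates.** *Let $O=\mathbb T^d$. Assume hypotheses 1 and 2, and $0<\lambda\le K/2$. Suppose that some admissible $W\in\mathcal F$ and some $s\le1$ satisfy*

$$\|W-V\|+\|DW-DV\|+N^{-1/2}+\delta\le s.$$

*Then the residual rule with $\Lambda=\frac2\lambda s^{\lambda/K-1}$ satisfies*

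$$\mathbb E\|\bar V_N-V\|^2\le Cs^{\lambda/K},\qquad\mathbb E\operatorname{Loss}(\bar V_N)\le Cs^{\lambda^2/(3K^2)},$$

*where $C$ does not depend on $s$, $N$ or $\delta$, and depends on the class only through $M$.*

The proof is given in *appendix B*.

### 3.4 Necessity of the Assumptions

**Theorem 6 : Three obstructions.**

*(a) (The penalty.) For every $\lambda>0$ there is a smooth problem on the circle satisfying hypotheses 1 to 3, with $V$ admissible, and a one-parameter class containing $V$, with the following property. For a suitable starting point, the gradient rule with exact temporal differences and without the term $\eta\pi_n$ has $\liminf_N\mathbb E\|\bar V_N-V\|^2>0$.*

*(b) (Hypothesis 3.) For every $\lambda>0$ and $\kappa>2\lambda$ there is a smooth problem on the circle satisfying hypotheses 1 and 2, with $K=\kappa$, and a one-parameter class of admissible functions containing $V$, on which the penalized gradient rule fails in the same sense.*

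*(c) (Strong convexity.) Let $d\ge2$ and $O=(0,\frac14)\times\mathbb T^{d-1}$, and fix $\mu$. There are positive constants $M,C,c_0$ with the following property. For every $N$ there is a family of at most $CN$ finite-horizon problems with $c=0$, whose value functions satisfy (3), such that any learner which knows the family and evaluates $R$ at $N$ points, even adaptively, has mean-square error at least $c_0N^{-4/(d-1)}$ on one of them.*

The proof is given in *appendix C*. By (b), the factor $1/2$ in hypothesis 3 cannot be lowered. In contrast with (c), when the cost is strongly convex, the multiplicative rule learns such a family with error $O(\ln N/N+\delta)$: take $\kappa=2M$ and $\mu\propto e^{\beta t}$ with $\beta$ large.

## 4 Conclusion

For deterministic control-affine systems with a strongly convex cost, a one-sided curvature penalty gives the HJB operator the mean-square contraction that TD learning needs. Under hypotheses 1 to 3, a regret bound for linear losses then yields a convergent RL algorithm with general smooth features, together with a bound on the average loss of its feedback. This applies to every finite-horizon problem of this type on a torus with $C^2$ data.

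The guarantees are averages over initial states, and they assume independent samples from a positive density. Exploration along a single trajectory and stochastic dynamics are not treated here.

## A Convergence of the Greedy Feedback

**Lemma 3.** *Assume hypotheses 1 and 2, and $\lambda>0$ or $K<0$. Let $W$ be admissible and let $Y$ be a random $C^2$ function, with*

$$\mathbb E\big[\|Y-W\|^2+\|P[Y]\|_1\big]+\|DW-DV\|^2\le\varepsilon'.$$

*Then $\mathbb E\operatorname{Loss}(Y)\le C(\varepsilon')^{\vartheta/3}$, where $\vartheta=1$ if $K<\lambda$ and $\vartheta=\lambda/\max\{K,2\lambda\}$ otherwise. The constant $C$ depends only on the control problem, $\mu$ and $\kappa$.*

The loss is at most $2M_J$, so we may assume $0<\varepsilon'\le1$. Put $s=(\varepsilon')^{1/3}$ and $w=Y-W$.

### A.1 Some Estimates

**Estimate of the gradient.** Let $\chi=\min\{1,\operatorname{dist}(\cdot,\partial O)/s\}$, with $\chi=1$ if there is no boundary. The set $\{\chi<1\}$ has measure at most $Cs$, and $|D\chi|\le1/s$.

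Let $Z\in C^2(\bar O)$, and let $\varphi$ be Lipschitz with $0\le\varphi\le2s$. We have $\operatorname{div}D_EZ\ge-d\,S[Z]$ and $|D_EZ|\le S[Z]\le\kappa+P[Z]$. Thus

$$\int\chi\,D\varphi\cdot D_EZ\,d\mu=-\int\varphi\operatorname{div}_\mu(\chi D_EZ)\,d\mu\le2s\int(C+|D\chi|)\,S[Z]\,d\mu\le C(s+\|P[Z]\|_1).$$

Let $w_s$ be $w$ clipped to $[-s,s]$. Apply this inequality to $(Z,\varphi)=(Y,s+w_s)$ and to $(W,s-w_s)$, and add:

$$\int_{\{|w|<s\}}\chi\,|D_Ew|^2\,d\mu\le C(s+\|P[Y]\|_1).$$

The set $\{|w|\ge s\}$ has measure at most $\|w\|^2/s^2$. Hence

$$\mathbb E\int\min\{1,|D_Ew|^2\}\,d\mu\le Cs.\tag{11}$$

**Estimate of the instantaneous loss.** Where $V$ is differentiable, define

$$a=H(x,DV)-r(x,u_Y)-f_Y\cdot DV\ge0 .$$

This function is bounded independently of $Y$, since $V$ is Lipschitz. With $g=q+B^TDV$ and $g'=q+B^TDY$, we also have

$$a=c^*(g)-c^*(g')-Dc^*(g')\cdot(g-g')\le\frac{|g-g'|^2}{2\sigma}\le\frac h2|D_E(Y-V)|^2 .$$

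By (11), the function $F=a+2M_JhP[Y]$ therefore satisfies

$$\mathbb E\|F\|_1\le Cs.\tag{12}$$

**Estimate of the flow.** Extend $f_Y$ to a Lipschitz field on the whole space, with flow $X_t$. Let $\tau'$ be the first time before $\tau$ at which $h\int_0^tP[Y](X_{t'})\,dt'=1$, with $\tau'=\infty$ if there is none. Put $\tau_*=\min\{\tau,\tau'\}$.

The map $X_t$ is bi-Lipschitz. For almost every $x$ with $\tau_*(x)>t$, Liouville's formula and lemma 1 show that its Jacobian with respect to $\mu$ is

$$\exp\int_0^t(\operatorname{div}_\mu f_Y)(X_{t'})\,dt'\ge e^{-Kt-1}.$$

Changing variables, for any $F\ge0$,

$$\int_{\{\tau_*>t\}}F(X_t(x))\,d\mu(x)\le e^{Kt+1}\|F\|_1.\tag{13}$$

If $Y$ is admissible, then $\tau_*=\tau$ and the factor improves to $e^{Kt}$.

### A.2 Proof of Lemma 3

The flow preserves null sets. By Fubini's theorem, for almost every $x$ and almost every $t<\tau$, the point $X_t(x)$ lies in $O$ and $V$ is differentiable there. Theorem 1 then gives

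$$\frac d{dt}\big[e^{-\lambda t}V(X_t)\big]=-e^{-\lambda t}\,[r(X_t,u_Y(X_t))+a(X_t)].$$

Trajectories exit only through $\Gamma$, where $V=R$. Therefore

$$V(x)-J_Y(x)=\int_0^\tau e^{-\lambda t}a(X_t)\,dt .$$

The part of this integral after a time $t_0<\tau$ equals $e^{-\lambda t_0}(V-J_Y)(X_{t_0})$, which is at most $2M_Je^{-\lambda t_0}$. If $\tau'<\tau$, then $e^{-\lambda\tau'}\le h\int_0^{\tau'}e^{-\lambda t}P[Y](X_t)\,dt$. Splitting the integral at $\min\{t_1,\tau_*\}$, for any $t_1\in[0,\infty]$, we get

$$V(x)-J_Y(x)\le\int_0^{\min\{t_1,\tau_*\}}e^{-\lambda t}F(X_t)\,dt+2M_Je^{-\lambda t_1},$$

where the last term is absent if $t_1=\infty$. By (12) and (13),

$$\mathbb E\operatorname{Loss}(Y)\le Cs\int_0^{t_1}e^{(K-\lambda)t}\,dt+2M_Je^{-\lambda t_1}.$$

If $K<\lambda$, take $t_1=\infty$. Otherwise $\lambda>0$. Put $K'=\max\{K,2\lambda\}$ and choose $t_1$ with $e^{-K't_1}=s$. Both terms are then at most $Cs^{\lambda/K'}$. ∎

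## B Convergence of the Algorithms

### B.1 Proof of Theorem 4

**The temporal difference.** The trajectory stays within $(m+1)M_f\delta$ of $x_n$. If it does not exit, $\tilde f(u^i)$ and $\tilde r(u^i)$ are within $C\delta$ of $f(x_n,u^i)$ and $r(x_n,u^i)+c(u^i)$. All these functions are affine in $u$, so the same holds on $U$ with another constant. Thus

$$|\Delta_n[Y]-\mathcal HY(x_n)|\le C(1+M)\delta\qquad\text{for all }Y\in\mathcal F.\tag{14}$$

An exit requires $\operatorname{dist}(x_n,\partial O)\le(m+1)M_f\delta$, which has probability at most $C\delta$. Since $|\mathcal HV_n|\le C(1+M)$, condition (4) follows.

**The regret property.** The arguments are those of [Zin03], [HAK07] and [CMS07, GSE14], recalled here with their constants. Every $w$ satisfying (3) has $|\ell_n(w)|\le G_1$. In particular $|g_n|\le G_1$ for the first two rules. Write $\xi_n=\ell_n(V_n-W)$, which equals $g_n\cdot(\theta_n-\theta)$ when $W=\theta\cdot\phi$.

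- *Gradient rule.* The projection is nonexpansive, so
$$|\theta_{n+1}-\theta|^2\le|\theta_n-\theta|^2-2\alpha\xi_n+\alpha^2G_1^2.$$
Summing gives $\sum\xi_n\le2/\alpha+\alpha NG_1^2/2=2G_1\sqrt N$.

- *Newton rule.* In the same way, with $A_0=I$,
$$|\theta_{n+1}-\theta|_{A_n}^2\le|\theta_n-\theta|_{A_{n-1}}^2+\frac{\xi_n^2}{2G}-2\xi_n+g_n^TA_n^{-1}g_n .$$
Moreover
$$\frac{g_n^TA_n^{-1}g_n}{2G}=1-\frac{\det A_{n-1}}{\det A_n}\le\ln\frac{\det A_n}{\det A_{n-1}}.$$
Summing gives $\sum\xi_n\le2+G\ln\det A_N+\frac1{4G}\sum\xi_n^2$. The eigenvalues of $A_N$ are at most $1+NG_1^2/(2G)$.

- *Multiplicative rule.* The weights stay positive because $|\omega\,\ell_n(V_n-\phi^j)|\le\frac12$. Their sum stays equal to $1$ because $\sum_j\theta_n^j\,\ell_n(V_n-\phi^j)=0$. Take $W=\phi^j$ and use $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$:
$$0\ge\ln\theta_{N+1}^j\ge-\ln p+\omega\sum\xi_n-\omega^2\sum\xi_n^2 .$$
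Since $\omega\le1/(4G)$, this gives (5) with $\rho_N=(\ln p)/\omega$.

Theorem 3 now applies to each admissible comparison function. ∎

### B.2 Proof of Theorem 5

Define the convex functional

$$\Phi(Y)=\int\big(Y+\Lambda(\mathcal HY)_++P[Y]\big)\,d\mu.$$

The calculation for the gradient rule gives $\sum_n[\Phi_n(V_n)-\Phi_n(W)]\le2G_2\sqrt N$. Take expectations, and use (14), Jensen's inequality and $\Lambda\ge2/\lambda$:

$$\mathbb E\,\Phi(\bar V_N)-\Phi(W)\le C\Lambda(N^{-1/2}+\delta)\le C\Lambda s.\tag{15}$$

Let $X_t$ be the flow of $f_W$, and let $Y\in\mathcal F$. By (1),

$$\frac d{dt}\big[e^{-\lambda t}(Y-W)(X_t)\big]\le e^{-\lambda t}(\mathcal HY-\mathcal HW)(X_t).$$

Choose $t_1$ with $e^{-Kt_1}=s$, and integrate over $[0,t_1]$:

$$(W-Y)_+(x)\le\int_0^{t_1}e^{-\lambda t}\big[(\mathcal HY)_++(\mathcal HW)_-\big](X_t)\,dt+2Ms^{\lambda/K}.$$

Since $K-\lambda\ge\lambda$, we have $\int_0^{t_1}e^{(K-\lambda)t}dt\le\Lambda/2$. Estimate (13) for the admissible function $W$ gives

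$$2\|(W-Y)_+\|_1\le\Lambda\|(\mathcal HY)_+\|_1+\Lambda\|(\mathcal HW)_-\|_1+4Ms^{\lambda/K}.$$

Now $\|Y-W\|_1=\int(Y-W)\,d\mu+2\|(W-Y)_+\|_1$, so

$$\|Y-W\|_1+\|P[Y]\|_1\le\Phi(Y)-\Phi(W)+\Lambda\|\mathcal HW\|_1+4Ms^{\lambda/K}.$$

Take $Y=\bar V_N$. We have $\|\mathcal HW\|_1\le Cs$, $\Lambda s=\frac2\lambda s^{\lambda/K}$ and $\|Y-W\|^2\le2M\|Y-W\|_1$. With (15), this yields

$$\mathbb E\big[\|\bar V_N-W\|^2+\|P[\bar V_N]\|_1\big]\le Cs^{\lambda/K}.$$

The first claim follows from $\|W-V\|\le s$. The second follows from lemma 3, with $\vartheta=\lambda/K$. ∎

## C Proof of Theorem 6

**A common setting for (a) and (b).** On $\mathbb R/2\pi\mathbb Z$, take $\mu$ uniform, $f=u\in[-1,1]$ and $r=r_0(x)-u^2/2$. Then $h=1$ and $K=\kappa$. Whenever $|W'|\le1$,

$$\mathcal HW=r_0+\tfrac12W'^2-\lambda W.$$

The class is $\{V+\theta\phi:0\le\theta\le1\}$, and we start at $\theta_1=1$. When the penalty is absent or inactive, the rule adds $\alpha\Delta_n\phi(x_n)$ to $\theta_n$ and clips to $[0,1]$, with $\alpha$ proportional to $N^{-1/2}$. If all slopes are at most $1$, an integration by parts shows that the conditional mean of $\Delta_n\phi(x_n)$ is $F(\theta_n)$, where

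$$F(\theta)=\theta\int\Big(-\frac{V''}2-\lambda\Big)\phi^2\,d\mu+\frac{\theta^2}2\int\phi\,\phi'^2\,d\mu .$$

Suppose that $F\ge c_1>0$ on $[\frac12,1]$. If $\theta_n$ falls below $\frac12$ for the first time $l$ steps after its last visit to $1$, then the bounded martingale differences $\Delta_i\phi(x_i)-F(\theta_i)$ over these steps sum to at most $-1/(2\alpha)-c_1l$. For a fixed block of steps, Azuma's inequality bounds the probability of this by $e^{-c_2/\alpha}$, with $c_2>0$ independent of $l$. There are at most $N^2$ blocks. So with probability tending to $1$, all $\theta_n\ge\frac12$, and then $\|\bar V_N-V\|\ge\|\phi\|/2$.

**Proof of (a).** Take $r_0=0$, so that $V=0$, and take $\kappa=\lambda$. Let $\phi=(1+\cos jx)/j$ with an integer $j>12\lambda$. Then

$$F(\theta)=\frac{\theta^2}{4j}-\frac{3\lambda\theta}{2j^2}>0\quad\text{on }[\tfrac12,1].$$

**Proof of (b).** Choose $2\lambda<\kappa'<\kappa$ and $V=\kappa'j^{-2}\cos jx$, with $j$ so large that $|V'|<1$ and $S[V]<\kappa$ everywhere. Put $r_0=\lambda V-V'^2/2$. Then $V$ is a smooth solution of the HJB equation, so it is the value function.

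Let $\phi\ge0$ be a nonzero smooth function supported where $-V''>2\lambda$. If $\phi$ is small in $C^2$, all members of the class are admissible and have slopes at most $1$. The penalty is never active, and $F>0$ on $(0,1]$.

**Proof of (c).** Use the unit torus, with $T=\frac14$, $\lambda=0$, $r=0$, and $dy/dt=u$ with $|u|\le1$. Fix a smooth nonincreasing function $\psi$, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Put

$$n_0=\lceil(2N)^{1/(d-1)}\rceil+3,\qquad s=\frac1{2n_0}.$$

There are $n_0^{d-1}$ disjoint open balls of radius $s$ in the torus, with centers $y_j$, and $2N\le n_0^{d-1}\le CN$. The family consists of $R=0$ and of the reinforcements $R_j(y)=s^2\psi(|y-y_j|/s)$. The corresponding value functions are $0$ and

$$V^j(t,y)=s^2\,\psi\Big(\frac{|y-y_j|-(T-t)}s\Big).$$

The derivatives of $V^j$ vanish unless $s/2\le|y-y_j|\le\frac14+s<\frac12$. So $V^j$ is smooth and satisfies (3) with $M$ independent of $N$. Since $V^j=s^2$ on the cone $\{|y-y_j|\le T-t\}$, we have $\|V^j\|^2\ge c_3s^4$.

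The problems differ only through $R$. When $R=0$, some ball $j$ is never examined with probability at least $\frac12$. Couple the runs for $R=0$ and $R=R_j$. On that event they return the same function $\hat V$, and

$$\|\hat V\|^2+\|\hat V-V^j\|^2\ge\tfrac12\|V^j\|^2.$$

One of the two mean-square errors is therefore at least $c_3s^4/8\ge c_0N^{-4/(d-1)}$. ∎
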